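# Cycle Structure and the Generalization Gap of Min-Sum Neural Belief Propagation Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural belief propagation (NBP) decoders attach trainable weights to the messages of an iterative decoder. For min-sum NBP with bounded node degrees, Adiga et al. bounded the generalization gap by $\tilde O(T\sqrt{n/m})$, where $n$ is the blocklength, $T$ the number of iterations and $m$ the number of training frames. We study how far this bound can be improved on each connected Tanner graph with bounded degrees and check degrees at least three. Once $T$ exceeds a threshold that is at most quadratic in the diameter, the worst-case gap over decoders and channels is, up to a factor $O(\log(nT))$,
$$\min\left\{1,\sqrt{\frac{n(1+T/g)(1+T/\ell)}{m}}\right\}.$$
Here $2g$ is the greatest common divisor of the lengths of closed non-backtracking walks, and $\ell$ is the size of the smallest connected subgraph with two independent cycles. The lower bound holds on a symmetric memoryless channel that depends on the graph and on $T$. For a fixed graph on the Gaussian channel, at every signal-to-noise ratio, the largest gap over decoders grows as $T^0$, $T^{1/2}$ or $T$, up to a logarithm and until it saturates, according to whether the graph has zero, one or more independent cycles.

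## 1. Introduction

NBP decoders unroll message passing on a Tanner graph and learn the weights of the messages from data [2, 3]. The parity-check matrix therefore fixes both the code and the architecture of the network.

Adiga, Xiao, Tandon, Vasić and Bose [1] bounded the difference between the true and empirical bit-error rates (BER) of min-sum NBP decoders, uniformly over the weights. Their bounds cover regular and irregular matrices. For bounded degrees they have order $T\sqrt{n/m}$, up to a logarithm, and they depend on the graph only through its degrees. Since the behavior of iterative decoding depends strongly on cycles, we ask: *For a given Tanner graph, how much smaller than this bound is the true gap, and which properties of the graph account for the difference?*

The approach of [1] has been extended to normalized min-sum decoders [4] and to Transformer decoders [5]. Generalization bounds for other learned decoders appear in [6, 7]. For general piecewise linear networks with $W$ weights and depth $L$, the largest VC dimension is $\tilde\Theta(WL)$ [8, 9]. The lower bounds in [8, 9] store many bits in each weight and use depth to extract them. We use the same principle, together with the tent map as in [10]. Those works are free to design the network. Here the graph is given, there are no bias terms, a message cannot return along the edge on which it arrived, and the input coordinates are independent.

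**Main Contributions.** All results concern min-sum decoders on connected Tanner graphs with check degrees at least three. Constants may depend on the maximum degree.

1. *Matching bounds for each graph.* Theorem 1 determines the worst-case gap up to a logarithm, for $T$ above an explicit threshold, in terms of two cycle invariants. In this range, graphs with identical degree sequences can have gaps of order $T/\sqrt{nm}$, $T/\sqrt m$ and $T\sqrt{n/m}$.

2. *Three growth rates on the Gaussian channel.* For a fixed graph and any signal-to-noise ratio (SNR), Theorem 2 shows that the exponent of $T$ is $0$, $1/2$ or $1$.

3. *A limit for good codes.* For long codes of rate at least $\kappa$ and minimum distance at least $4/\kappa$, and $T$ above the threshold, no such Tanner graph permits more than a polylogarithmic improvement of [1] in the worst case over channels (Corollary 1).

## 2. Preliminaries and Problem Statement

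Let $\mathcal G$ be a connected Tanner graph with $n$ variable nodes, $n_c$ check nodes, edge set $\mathcal E$ and diameter $\rho$. Every check has degree at least $3$, and every node has degree at most $\Delta$. The number of independent cycles is $\mu=|\mathcal E|-n-n_c+1$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\Delta$ and may change from line to line.

The input $\boldsymbol\lambda\in\mathbb R^n$ is the vector of log-likelihood ratios (LLRs). Write $u\sim q$ when variable $u$ is adjacent to check $q$. Starting from $\mathbf p_0=0$, the decoder of [1] computes, for $t=1,\dots,T$,
$$\mathbf v_t[u\to q]=W^{(t)}_1[u,q]\,\lambda_u+\sum_{q'\sim u,\ q'\ne q}W^{(t)}_2[u,q,q']\,\mathbf p_{t-1}[q'\to u],$$
$$\mathbf p_t[q\to u]=\prod_{u'\sim q,\ u'\ne u}\operatorname{sign}\mathbf v_t[u'\to q]\cdot\min_{u'\sim q,\ u'\ne u}\big|\mathbf v_t[u'\to q]\big|.$$
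The messages on the right are the *inputs* of the message on the left. We say that $\mathbf v_t$ is sent at *step* $2t-1$ and $\mathbf p_t$ at step $2t$. The outputs are
$$o_j=W_4[j]\,\lambda_j+\sum_{q\sim j}W_3[j,q]\,\mathbf p_T[q\to j].$$

Bit $j$ is decoded as $0$ if $o_j>0$ and as $1$ if $o_j<0$. The loss $l_f$ of a decoder $f$ is its fraction of wrong bits, with a tie counted as half an error. Its expectation is $\mathcal R_{\rm BER}(f)$, and its average over $m$ i.i.d. frames is $\hat{\mathcal R}_{\rm BER}(f)$.

Let $\mathcal F_T$ be the class of these decoders. We use three simple facts about it.

- A bound $w>0$ on the weights, as imposed in [1], does not restrict the decisions. Multiplying $W_1^{(t)},W_2^{(t)},W_3,W_4$ by $\gamma^t,\gamma,\gamma,\gamma^{T+1}$, with $\gamma>0$, multiplies every output by $\gamma^{T+1}$.
- Negating the outputs replaces $l_f$ by $1-l_f$.
- The updates commute with sign changes on the support of a codeword. On a binary-input memoryless symmetric (BMS) channel, we may therefore assume that the zero codeword is sent.

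**Problem Statement.** We seek upper and lower bounds, for each $\mathcal G$, on
$$\Gamma=\mathbb E\sup_{f\in\mathcal F_T}\big(\mathcal R_{\rm BER}(f)-\hat{\mathcal R}_{\rm BER}(f)\big).$$
The supremum is the quantity bounded in [1]. By the bounded differences inequality, it lies within $\sqrt{\log(2/\delta)/(2m)}$ of $\Gamma$ with probability at least $1-\delta$.

## 3. Main Results

All walks in this paper are non-backtracking. A *walk of length $L$* is a sequence of consecutive directed edges $e_0,\dots,e_L$ in which no edge is the reverse of its predecessor. It is *closed* if $L>0$ and $e_L=e_0$.

**Definition 1** *(Cycle invariants).* The *period* $g$ is half the greatest common divisor of the lengths of closed walks. The *bicycle size* $\ell$ is the least number of edges in a connected subgraph with more edges than nodes. We set $g=\infty$ if $\mu=0$, and $\ell=\infty$ if $\mu\le1$. Let
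$$D=n\Big(1+\frac Tg\Big)\Big(1+\frac T\ell\Big).$$

We first bound the gap one bit at a time, as in [1]. Let $N_j$ count the output $o_j$ and the distinct messages on which it depends. Let $S_j$ be the number of nodes in its computation tree, in which a message is repeated each time it is used.

**Proposition 1.** *For every distribution of the frames,*
$$\Gamma\le\frac Cn\sum_{j=1}^n\sqrt{\frac{N_j\log N_j\,\log S_j}{m}}.$$

The proof is in Appendix A. Our main result evaluates this bound and matches it.

**Theorem 1.** *(a) For all $T,m\ge1$ and every distribution of the frames,*
$$\Gamma\le C\log(nT)\sqrt{D/m}.$$
*(b) Suppose that $T\ge C\rho$ if $\mu\le1$, and that $T\ge C\ell\rho$ if $\mu\ge2$. There is a BMS channel, depending on $\mathcal G$ and $T$, whose LLRs have magnitude at most $2\log n$, such that for all $m\ge1$,*
$$\Gamma\ge c\min\big\{1,\sqrt{D/m}\big\}.$$

When $\mu\ge2$ we have $\ell\le4\rho+2$ (Lemma 2), so $T\ge C\rho^2$ always suffices in (b).

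**Proof-sketch of Theorem 1.** The full proof is in Appendix D. Messages in the cyclic part of the graph split into $g$ classes that do not interact. This gives $N_j=O(n(1+T/g))$. Walks can multiply only on the scale $\ell$, which gives $\log S_j=O((1+T/\ell)\log(nT))$.

For the lower bound, the channel produces exactly one LLR of unusual magnitude with constant probability. Its position and magnitude act as an address. Messages circulating on a cycle evaluate a piecewise linear function of the address with order $nT/g$ adjustable slopes. A smallest subgraph with two cycles then applies the tent map order $T/\ell$ times, making that many bits of each slope visible in the decisions. This gives $e^{cD}$ well-separated decoders, and Sudakov minoration completes the proof.

**Remark 1 (What the Lower Bound Measures).** Theorem 1(b) limits all guarantees that hold uniformly over $\mathcal F_T$. It does not assert that gradient training finds the decoders we construct. These decoders use exact real arithmetic, as the model of [1] allows.

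For a fixed graph, the dependence on $T$ is already present on the additive white Gaussian noise (AWGN) channel.

**Theorem 2.** *Fix $\mathcal G$ and a BMS channel whose LLR, given input $0$, has a density bounded away from zero on $(0,2]$. The AWGN channel at any SNR is an example. Let $\chi=\min\{\mu,2\}/2$. For all $T,m\ge1$,*
$$c\min\Big\{1,\frac{T^\chi}{\sqrt m}\Big\}\le\Gamma\le C\,\frac{T^\chi\log(2T)}{\sqrt m},$$
*where the constants depend on $\mathcal G$ and the channel.*

The proof is in Appendix E. Choosing a code to reduce the gap is proposed as a direction in [1]. The next result, proved in Appendix F, limits what such a choice can achieve in the worst case.

**Corollary 1.** *Suppose that the code of $\mathcal G$ has rate at least $\kappa>0$ and minimum distance at least $4/\kappa$. If $n\ge C$ and $T\ge C\rho\log n$, then on the channel of Theorem 1,*
$$\Gamma\ge c\min\Big\{1,\frac{T}{\log n}\sqrt{\frac nm}\Big\}.$$
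*Here the constants depend on $\Delta$ and $\kappa$.*

**Remark 2 (Choice of Parity-Check Matrix).** Corollary 1 assumes no regularity, girth or expansion. It applies to every matrix of the code that meets the assumptions of Section 2, including matrices with redundant rows.

## 4. Examples

Let $s\ge3$. Take a connected graph with $3s-1$ vertices, $3s$ edges and maximum degree three. Regard its vertices as checks and its edges as variables, and attach variables of degree one until every check has degree three. All the resulting Tanner graphs have $n=6s-3$ and the same degree sequence, so [1] gives them the same bound.

For $T\ge Cn^2$ and $m\ge nT^2$, Theorem 1 gives the following worst-case gaps, up to a factor $O(\log(nT))$.

| Underlying graph | $g$ | $\ell$ | Gap |
|---|---|---|---|
| Two vertices joined by paths of lengths $s,s,s$ | $2s$ | $6s$ | $T/\sqrt{nm}$ |
| Two vertices joined by paths of lengths $s-1,s,s+1$ | $1$ | $6s$ | $T/\sqrt m$ |
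| $K_4$ minus an edge, with a path attached at a vertex of degree two | $1$ | $10$ | $T\sqrt{n/m}$ |

The second graph is obtained from the first by moving one check from one path to another. Up to the logarithm, this multiplies the gap by $\sqrt n$.

## 5. Conclusions

For the graphs considered here and sufficiently many iterations, the period and the bicycle size determine, up to logarithms, how far the bound of [1] can be improved. The improvement can be polynomial in both $n$ and $T$, but it is only polylogarithmic for the codes of Corollary 1. We have not addressed (a) matching bounds below our threshold on $T$, (b) the sharp dependence on $\Delta$, (c) the dependence on $n$ for every graph on a fixed AWGN channel, or (d) sum-product updates.

## Appendix A. Proof of Proposition 1

We use the partition argument of [8, 9], but group nodes by subtree size, as in formula balancing [11]. We need Warren's bound in the following form [12]: any $J\ge W$ polynomials of degree at most $d$ in $W$ variables take at most $(8edJ/W)^W$ sign vectors in $\{-1,0,1\}^J$.

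Fix $j$ and $m$ frames, and write $N=N_j$ and $S=S_j$. At most $CN$ weights affect $o_j$. Define the *level* of a message, or of $o_j$, as $\lfloor\log_2 s\rfloor$, where $s$ is the size of its own computation tree. Its inputs have no higher level, and at most one has the same level.

Suppose that weight space has been partitioned so that, on each cell and for each frame, all messages below level $i$ are polynomials in the weights. We refine each cell twice.

First, fix the signs of these polynomials and, within each frame, of their pairwise sums and differences. A node of level $i$ with no input of that level is now a polynomial. A node with such an input $y$ has one of the forms
$$wy+a,\qquad \sigma\max\{-b,\min\{y,b\}\}.$$
Here $w$ is a weight, $a$ and $b\ge0$ are fixed polynomials on the cell, and $\sigma\in\{-1,0,1\}$ is fixed.

Give each node of level $i$ a list of candidate polynomials. A node that is already a polynomial has a list of size one. If $y$ has list $\mathcal L$, the two forms above have lists $w\mathcal L+a$ and $\sigma\mathcal L\cup\{b,-b\}$. Every list has at most $2N$ members.

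Second, fix the signs of $\zeta\pm b$ for every node of the second form and every $\zeta\in\mathcal L$. By induction along the inputs, each node of level $i$ now equals one fixed member of its list.

Each refinement uses $O(mN^2)$ polynomials of degree at most $N$. After one last refinement by the output signs, the number of output sign vectors is at most
$$(CmN^3)^{CN\log S}.$$
Since $\log S\le CN$, this is less than $2^m$ once $m>CN\log N\log S$.

The loss at bit $j$ is the average of two indicators, one counting ties as errors and one not. Both indicator classes thus have VC dimension at most $CN\log N\log S$. A class of VC dimension $d$ has expected uniform deviation $O(\sqrt{d/m})$ [13]. Averaging over $j$ proves the proposition. ∎

## Appendix B. Walks in the Tanner Graph

The *core* is what remains after repeatedly deleting nodes of degree one. A walk that uses a core edge consists of a path toward the core, a walk in the core, and a path away from it. The outer paths, which may be empty, are determined by the first and last edges.

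In a connected graph of minimum degree at least two that is not a cycle, every directed edge can be reached from every other by a walk [14, Proposition 2.3]. Hence, when $\mu\ge2$, the directed core edges have labels $\phi(e)\in\mathbb Z/2g\mathbb Z$ that increase by one at each step of a walk. These are the cyclic classes of a strongly connected digraph.

**Lemma 1.** *If $4(L+1)<\ell$, there are at most $12|\mathcal E|^2$ walks of length $L$. Moreover,*
$$N_j\le Cn(1+T/g),\qquad \log S_j\le C(1+T/\ell)\log(nT).$$

*Proof.* In a connected graph with at most one cycle, at most three walks have a given length, first edge and last edge. At most one avoids the edges of the cycle, and at most one follows the cycle in each direction. If $4(L+1)<\ell$, the union of four such walks in $\mathcal G$ would have at most one cycle, which is impossible. Summing over the first and last edges proves the first claim.

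Now $S_j-1$ counts the walks of length less than $2T$ whose last edge enters $j$. If $16\le\ell<\infty$, cut each walk into at most $1+32T/\ell$ pieces of length at most $\lfloor\ell/8\rfloor$. This gives
$$S_j\le1+2T(12|\mathcal E|^2)^{1+32T/\ell}.$$
For $\ell=\infty$ the same bound holds without cutting. For $\ell<16$, use $S_j\le(\Delta+1)^{2T}$.

Finally, fix the first and last edges of a walk. At most one such walk uses no core edge. For the others, there are at most $\Delta^2$ choices of first and last core edge, and each choice determines the length modulo $2g$. This also holds when $\mu=1$. Thus each directed edge affects $o_j$ at no more than $C(1+T/g)$ steps. ∎

For the next two lemmas, assume $\mu\ge2$ and let $B$ be a subgraph attaining $\ell$. By minimality, $B$ has minimum degree at least two. It therefore lies in the core, and any two of its directed edges are joined by a walk in $B$ of length less than $2\ell$.

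**Lemma 2.** *We have $\ell\le4\rho+2$. There is an even $\tau\le C\ell\rho$ such that any directed core edges $e,e'$ are joined by a walk of every length $L\ge\tau$ with $L\equiv\phi(e')-\phi(e)\pmod{2g}$.*

*Proof.* Take a breadth-first spanning tree rooted in $B$. Two non-tree edges, together with the paths from their endpoints to the root, show that $\ell\le4\rho+2$.

A walk continued within the core must use a non-tree edge within $2\rho+1$ steps. It can then follow the tree to the root and take an edge of $B$. By reversal, every directed core edge can be reached from $B$ equally quickly. So any two directed core edges are joined within $\rho'=O(\rho)$ steps.

Fix an edge $e^*$ on a cycle of $B$, of length $2h\le\ell$. For each directed core edge $e$, choose walks from $e^*$ to $e$ and back, of lengths $a(e),b(e)\le\rho'$. Let $d$ be the greatest common divisor of the lengths, up to $2\rho'+1$, of closed walks at $e^*$. Whenever $e'$ can follow $e$, the number $d$ divides both $a(e')+b(e')$ and $a(e)+1+b(e')$. Hence $a(e')\equiv a(e)+1\pmod d$. It follows that $d$ divides the length of every closed walk, so $d=2g$.

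Every multiple of $2g$ is therefore congruent modulo $2h$ to a sum of at most $h$ of these short lengths. Go from $e$ to $e^*$, follow the required short closed walks, add turns around the cycle, and go to $e'$. This realizes every permitted length that is at least $2\rho'+h(2\rho'+1)$. ∎

**Lemma 3.** *There are closed walks $P,P'$ in $B$, of a common length $L\le4\ell$, and an index $1\le i<L$, with the following properties.*

1. *$P_s\ne P'_s$ exactly when $1\le s\le i$.*
2. *If $1\le s<i$ and $P_s,P'_s$ enter the same node, then each walk leaves it along the reverse of the edge on which the other arrived.*

*Proof.* Choose an edge entering a node of degree at least three in $B$. Two different continuations extend to closed walks $A_1,A_2$ at that edge, each of length at most $2\ell$. Start with $P=A_1A_2$ and $P'=A_2A_1$.

Let $i\ge1$ be the first index at which the walks enter the same node without behaving as in property 2. This happens no later than the step before they first share an edge again. After exchanging their names if necessary, $P_{i+1}$ is not the reverse of $P'_i$. Replace the part of $P'$ after index $i$ by that of $P$. ∎

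Property 2 says that values carried along the two walks do not affect each other before they merge. We name a check $q^*$ and three distinct neighbors $a,b,z$ of it as follows.

- *Merge at a check.* Write $P_i=(a\to q^*)$, $P'_i=(b\to q^*)$ and $P_{i+1}=(q^*\to z)$.
- *Merge at a variable.* Write $P_{i-1}=(a\to q^*)$ and $P_i=(q^*\to z)$, and let $b$ be a third neighbor of $q^*$. Here $P'_i$ enters $z$ from a different check. In particular, $i\ge2$ and $P'_{i-1}$ does not enter $q^*$.

## Appendix C. Lower Bounds from Separated Decoders

**Lemma 4.** *Suppose that at least $e^\Lambda$ decoders satisfy $\mathbb E(l_f-l_{f'})^2\ge\alpha>0$ pairwise. If $\Lambda\ge C$, then $\Gamma\ge c\min\{1,\sqrt{\Lambda/m}\}$. Here the constants depend only on $\alpha$.*

*Proof.* By the pigeonhole principle, at least $e^{\Lambda/2}$ of the decoders have risks within $\sqrt\alpha/2$ of one another. Keep these. For independent frames $Z,Z'$, put $H_f=l_f(Z')-l_f(Z)$. Then
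$$\mathbb E(H_f-H_{f'})^2=2\operatorname{Var}(l_f-l_{f'})\ge\alpha.$$

Let $\alpha'=\alpha^2/32$, and keep only $J=\max\{2,\lfloor e^{\alpha'\min\{\Lambda,m\}/4}\rfloor\}$ decoders. Evaluate each $H_f$ on $m$ independent pairs of frames, obtaining a vector $(H_{f,i})_i\in[-1,1]^m$. By Hoeffding's inequality, two given vectors have squared distance less than $\alpha m/2$ with probability at most $e^{-\alpha'm}$. There are at most $e^{\alpha'm/2}$ pairs. So with probability at least $1-e^{-\alpha'/2}$, all squared distances are at least $\alpha m/2$.

Let $\sigma_i$ be independent uniform signs. Sudakov minoration for Bernoulli processes [15] states that $J$ vectors $t\in[-1,1]^m$ at mutual Euclidean distance at least $d$ satisfy
$$\mathbb E\max_t\sum_i\sigma_it_i\ge c_0\min\{d\sqrt{\log J},d^2\},$$
with $c_0$ an absolute constant. Because the loss class is closed under $l\mapsto1-l$, symmetrization gives
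$$2\Gamma\ge\mathbb E\max_f\frac1m\sum_i\sigma_iH_{f,i}.$$
Combine these inequalities, using $\log J\ge c\min\{\Lambda,m\}$. ∎

We obtain separated families from the Gilbert–Varshamov bound:

**(GV)** For $M\ge2$, the set $\{1,\dots,M\}^N$ contains at least $M^{N/8}$ words, any two of which differ in at least $N/4$ coordinates.

The next lemma turns different symbols into different decisions. Let $\psi(y)=|2y-1|$, and let $\psi^k$ be its $k$-th iterate.

**Lemma 5.** *Let $k,\nu\ge1$ and $N\ge0$ be integers. If $y=2^{1-k}(N+\nu\xi)\in[0,1]$, then $\psi^k(y)-\frac12$ has the sign of $\cos(2\pi\nu\xi)$. For two distinct values of $\nu$, these signs are opposite on a set of $\xi\in[0,1]$ of measure at least $1/\pi$.*

*Proof.* By induction on $k$, the number $\psi^k(y)-\frac12$ has the sign of $\cos(2^k\pi y)$. This proves the first claim.

Put $\sigma_\nu(\xi)=\operatorname{sign}\cos(2\pi\nu\xi)$. If $\nu<\nu'$, then $\sigma_{\nu'}$ has period $1/\nu'$ and is orthogonal to $\cos(2\pi\nu\xi)$. Hence
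$$\int_0^1(\sigma_\nu-\sigma_{\nu'})\cos(2\pi\nu\xi)\,d\xi=\frac2\pi.$$
The integrand is at most $2$ and vanishes where the signs agree. ∎

## Appendix D. Proof of Theorem 1

Part (a) follows from Proposition 1 and Lemma 1.

For part (b), we may assume that $n$ exceeds any given constant depending on $\Delta$. The finitely many remaining graphs are covered by Theorem 2, applied to the BMS channel whose LLR magnitude is uniform on $[0,2]$. The proof of that theorem does not use part (b).

### D.1 The channel

Let $X=0$ with probability $1-1/n$, and otherwise let $X$ be uniform on $[0,1]$. The channel output has magnitude $A=2(1-\epsilon X)\log n$ and has the wrong sign with probability $1/(1+e^A)$. This is a BMS channel whose output equals its LLR. We choose $\epsilon\in(0,1/2]$ below.

A frame has *address* $(u,x)$ if all its signs are correct, $X_u=x>0$, and all other $X_{u'}$ vanish. For each $u$, this event has density at least $e^{-2}/n$ in $x$. Decisions are invariant under positive scaling of the input, so on such a frame we may take $\lambda_u=1-\epsilon x$ and all other LLRs equal to $1$.

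### D.2 Programs

Let $\mathcal A$ be a set of variable nodes, no two of which share a check. Call the other variables *ordinary*. Given numbers $x_u\in[0,1]$ for $u\in\mathcal A$, a *program* assigns a value to each message by the following rules.

- A message from a check is the maximum of its inputs.
- A message or output of an ordinary variable is any affine function of its inputs.
- A message from $u\in\mathcal A$ is either the sum of a nonempty set of its inputs, or $\alpha x_u+\beta$ with $\alpha>0$. The output at $u$ is positive.

Messages at step 1 have no inputs.

**Lemma 6.** *For every program and all sufficiently small $\epsilon>0$, some decoder reproduces the signs of its outputs whenever $\lambda_u=1-\epsilon x_u$ on $\mathcal A$ and $\lambda_u=1$ elsewhere.*

*Proof.* For each check and iteration, we choose a number $\gamma$ so that a message of value $y$, into or out of that check, is represented by $\gamma-\epsilon y$.

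If the check has no neighbor in $\mathcal A$, take $\gamma=1$. Otherwise, let $u$ be its unique such neighbor. To send the value $\alpha x_u+\beta$, node $u$ sends $\alpha\lambda_u$, and we take $\gamma=\alpha+\epsilon\beta$. To send a sum, it adds the corresponding messages $p_i=\gamma_i-\epsilon y_i$, and we take $\gamma=\sum_i\gamma_i$.

An ordinary neighbor has $\lambda_u=1$. It represents $\sum_iw_iy_i+\beta$ by sending
$$\sum_iw_ip_i+\Big(\gamma-\sum_iw_i\gamma_i-\epsilon\beta\Big)\lambda_u.$$

As $\epsilon\to0$, every $\gamma$ tends to a positive limit, while the values are bounded. So for small $\epsilon$ all messages are positive, and the minimum of the messages represents the maximum of the values. Ordinary outputs are realized using $y_i=(\gamma_i\lambda_u-p_i)/\epsilon$. Nodes in $\mathcal A$ output $\lambda_u$. ∎

On a frame with address $(u,x)$, where $u\in\mathcal A$, the program sees $x_u=x$ and $x_{u'}=0$ for $u'\ne u$. It now suffices to construct the following.

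**(∗)** A set $\mathcal A$ with $cn\le|\mathcal A|\le n/2$, and a finite family of at least $e^{cD}$ programs, such that any two give opposite decisions at all ordinary nodes on a subset of $\mathcal A\times[0,1]$ of measure at least $|\mathcal A|/20$.

Indeed, one $\epsilon$ works in Lemma 6 for the whole family. Any two of the resulting losses differ by at least $1/2$ with probability at least $c$. Since $D\ge n$ is large, Lemma 4 gives the theorem.

We use two conventions. First, a message from a variable is *idle* unless specified otherwise. An idle message has value $0$ at an ordinary node and $x_u-1\le0$ at $u\in\mathcal A$. A *token* is a value carried along a walk. Every variable can forward a token, and a nonnegative token passes unchanged through a check whose other inputs are idle.

Second, in a *flood*, every variable of degree at least two sends the sum of all inputs on each edge. Suppose that a flood starts at an odd step with some nonnegative tokens and all other messages idle. Each check message has an ordinary input, so negative idle values have no effect. Each later non-idle value is then a monotone, positively homogeneous function of the tokens. It is positive exactly when a walk of the appropriate length leads to it from a positive token.

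### D.3 Trees

If $\mu=0$, the tree has at least $n_c\ge n/\Delta$ leaves, all of them variables. Choose $\mathcal A$ greedily among the leaves, with $cn\le|\mathcal A|\le n/2$.

For $\theta\in\{0,1\}^{\mathcal A}$, let each $u$ with $\theta_u=1$ send $x_u$ in every iteration, while the internal variables flood. On address $(u,x)$, the incoming values at each ordinary node sum to $\theta_ux$ at step $2T$. Let the node output $\frac12-\theta_ux$. Choosing the words $\theta$ by (GV) gives (∗).

### D.4 Computing on a cycle

Suppose that $\mu\ge1$. Fix an oriented cycle of length $2h$, lying in $B$ if $\mu\ge2$. Give each node $v$ a successor $\pi(v)$. This is the next node on the cycle if $v$ lies on it, and otherwise the next node on a shortest path to the cycle. Each variable with predecessors sends the sum of their values to its successor.

Call an edge $u\to q$ *free* if $u\ne\pi(q)$ and the edge does not carry one of these sums. At least $2n_c$ edges satisfy $u\ne\pi(q)$, and at most $n_c$ variables have predecessors. So there are at least $n_c$ free edges, and at least $n/\Delta^2$ variables have one.

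Fix a variable $u^\circ$ on the cycle, and let $q^\circ=\pi(u^\circ)$. Choose $\mathcal A$ greedily among the variables with a free edge, avoiding the neighbors of $q^\circ$ and, if $\mu\ge2$, those of $q^*$. We can ensure $cn\le|\mathcal A|\le n/2$. Fix one free edge for each $u\in\mathcal A$.

The cycle carries $h$ tokens, initially zero. Each makes one revolution, starting at $u^\circ$, every $h$ iterations. Write $y^+=\max\{y,0\}$.

**Lemma 7.** *For each $u\in\mathcal A$ there is an operation $\oplus_u\in\{+,\max\}$ with the following property. After an initial delay of $\rho+1$ iterations, a revolution can act on a token, on address $(u,x)$, as*
$$y\longmapsto(\alpha_0y+\beta_0)^+\oplus_u(\alpha_ux+\beta_u)^+.\tag{1}$$
*Here $\alpha_0,\beta_0\in\mathbb R$, $\alpha_u>0$ and $\beta_u\le0$. These coefficients can be chosen separately for each token and revolution.*

*Proof.* Node $u^\circ$ applies the first affine map. The check $q^\circ$ takes its positive part, because it has a third ordinary neighbor, whose value is nonnegative.

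Node $u$ sends $\alpha_ux_u+\beta_u$ on its free edge, timed to meet the given token during the given revolution. Different tokens and revolutions use different sending times. All other members of $\mathcal A$ send nonpositive values on their free edges, and these have no effect.

If the receiving check is off the cycle, it takes the positive part of the value sent by $u$. This then travels unchanged to the cycle. It is added to the token if it meets the cycle at a variable, and it is combined by a maximum if it meets the cycle at a check. If the receiving check is itself on the cycle, the token there is nonnegative, and (1) holds with $\oplus_u=\max$. ∎

Leaving the free edge idle makes the second term in (1) zero.

### D.5 One cycle

If $\mu=1$, then $h=g\le\rho$. Let $K=\lfloor T/(8g)\rfloor$ and $\eta=1/(100K)$. Divide $[0,1]$ into $K$ equal *pieces*. Read the value $0$ as false and any value at least $1$ as true.

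By (1), a revolution can negate the token through $(1-y)^+$. For any chosen members of $\mathcal A$, it can then force the token to be true for $x\ge t+\eta$, using the term $((x-t)/\eta)^+$. Two such revolutions preserve the truth value for $x\le t$. For $x\ge t+\eta$, they set it to either value, chosen separately for each $u$.

Apply this for $t=0,1/K,\dots,(K-1)/K$ to all $g$ tokens, and negate once more. For any $\theta\in\{0,1\}^{\mathcal A\times\{1,\dots,K\}}$, we can thus make every token equal $\theta_{u,r}$ when $x$ is in piece $r$, except on a set of $x$ of measure $1/100$.

Flood for the remaining steps, of which there are more than $\rho+1$. The tokens cover all phases of the cycle, so every variable is reached at step $2T$. The incoming values at an ordinary node $j$ sum to $\omega_j\theta_{u,r}$ for a fixed $\omega_j>0$. Let it output $\frac12-\theta_{u,r}$. By (GV), we obtain (∗) with at least $2^{|\mathcal A|K/8}\ge e^{cD}$ programs.

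### D.6 Two or more cycles

Let $\mu\ge2$. Then $g$ divides $h$, and $2h\le\ell$. Set
$$R=\Big\lfloor\frac T{4h}\Big\rfloor,\qquad K=\frac{Rh}g,\qquad k=\Big\lfloor\frac T{8\ell}\Big\rfloor,\qquad M=\Big\lfloor\frac{2^{k-1}}{K^2}\Big\rfloor.$$
We have $T/(8g)\le K\le T$. Since $T\ge C\ell\rho$ and $\ell\le4\rho+2$, we also have $k\ge c\sqrt T$. Taking $C$ large gives $M\ge2^{k/2}$.

Divide $[0,1]$ into $K$ equal pieces. For a word $\theta\in\{1,\dots,M\}^{\mathcal A\times\{1,\dots,K\}}$, define
$$\nu_{u,r}=(r-1)M+\theta_{u,r},\qquad s_{u,r}=2^{1-k}K\nu_{u,r}.$$
The slopes $s_{u,r}$ increase with $r$ and lie in $(0,1]$.

The *class* of a message on a core edge $e$ at step $s$ is $\phi(e)-s\pmod{2g}$. Exactly $g$ classes occur. A core message depends only on core messages of its own class, because a walk between core edges stays in the core. The cycle carries $h/g$ tokens of each class. We run the same computation in every class, in four stages.

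**Storage.** Group the pieces into consecutive intervals $J_1,\dots,J_{h/g}$ of $R$ pieces each. Let $F_{u,i}$ be the continuous function that vanishes up to the left endpoint of $J_i$, has slope $s_{u,r}$ on each piece $r$ of $J_i$, and continues linearly to the right of $J_i$. It is convex and maps $[0,1]$ into $[0,1]$.

This function is a sum of $R$ terms $(\alpha x+\beta)^+$ with $\alpha>0\ge\beta$, one for each increase in slope. It is also a maximum of $R$ such terms, one for each linear piece. Whichever operation $\oplus_u$ is, $R$ revolutions can therefore put $F_{u,i}(x)$ into the $i$-th token of each class.

**Selection.** Let $t_i$ be the right endpoint of $J_i$, and let $\eta=1/(100K)$. Apply two more revolutions to the $i$-th token:
$$y\mapsto(1-y)^+\oplus_u\big((x-t_i)/\eta\big)^+,\qquad y\mapsto(1-y)^+.$$
Together they preserve the token for $x\le t_i$ and erase it for $x\ge t_i+\eta$. Discard the intervals $[t_i,t_i+\eta]$, whose total length is at most $1/100$. For every remaining $x\in J_i$, only the $i$-th token of each class can be nonzero.

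Choose $g$ consecutive variable-to-check edges of $P$ as targets. Their labels $\phi$ are distinct. Flood for $\tau$ steps, leaving all messages except the targets idle at the last step. By Lemma 2, each target is reached by all tokens of one class and by no others.

A single nonzero token in a class is thus multiplied by a positive constant, which depends only on the position of the token. Divide by this constant in the token's last revolution. Every target then holds $y=F_{u,i}(x)$, where $x\in J_i$.

**Folding.** Move each of these $g$ tokens along $P$ to $P_0$, and send copies along both $P$ and $P'$. By Lemma 3, the copies do not interact before they merge. The nodes $a,b,z$ are ordinary.

- For a merge at a check, let $a$ send $2y-1$ and let $b$ send $1-2y$. The check returns $\psi(y)$.
- For a merge at a variable, let $a$ send $2y-1$. The input from $b$ is idle, so $q^*$ returns $(2y-1)^+$. Using the other copy of $y$, node $z$ sends $2(2y-1)^+-2y+1=\psi(y)$.

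At all other checks, the tokens lie in $[0,1]$ and pass unchanged. Tokens of different classes are never inputs to one another, so all classes can run simultaneously. Repeat the pass $k$ times. Tokens that finish early continue along $P$ unchanged.

**Output.** Flood until step $2T$. The earlier stages use at most
$$Rh+2\ell k+O(\ell\rho)\le T/2+O(\ell\rho)$$
iterations, so more than $\tau+\rho+1$ steps remain. Every variable has an incoming edge reachable from a core edge within $\rho$ steps. As all classes are present, Lemma 2 shows that every variable is reached at step $2T$.

The incoming values at an ordinary node $j$ therefore sum to $\omega_j\psi^k(F_{u,i}(x))$, for a fixed $\omega_j>0$. Let the node output $\frac12-\psi^k(F_{u,i}(x))$.

It remains to check separation. If $x=(r-1+\xi)/K$ lies in piece $r$ of $J_i$, then
$$F_{u,i}(x)=2^{1-k}(N+\nu_{u,r}\xi)$$
for an integer $N\ge0$. Choose the words $\theta$ by (GV). By Lemma 5, any two programs give opposite decisions on a set of addresses of measure at least
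$$|\mathcal A|\Big(\frac1{4\pi}-\frac1{100}\Big)>\frac{|\mathcal A|}{20}.$$
The logarithm of the number of programs is at least
$$\frac{|\mathcal A|K}8\log M\ge c\,\frac{nT^2}{g\ell}\ge cD.$$
This proves (∗) and the theorem. ∎

## Appendix E. Proof of Theorem 2

In this appendix, constants may depend on the graph and the channel. The upper bound is Theorem 1(a).

The decoder $o_j=\lambda_j$ has a nonconstant loss. This decoder and its negation give $\Gamma\ge c/\sqrt m$. This settles the case $\mu=0$ and all bounded $T$, so assume that $\mu\ge1$ and $T$ is large.

If $\mu\ge2$, use $P,P',q^*,a,b,z$ from Appendix B. If $\mu=1$, let $P$ be the cycle, let $a\to q^*\to z$ be part of it, and let $b$ be a third neighbor of $q^*$. Put $x=\lambda_a/\lambda_b$, and consider the event
$$\lambda_u\in[1,2]\ \text{ for all }u\ne a,\qquad x\in[1/100,1].$$
The probability that this event occurs with $x$ in a given subset of $[1/100,1]$ is at least $c$ times the measure of that subset.

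We now work directly with decoder messages, measured in units of $\lambda_b$. Set every unused variable-to-check message to a sufficiently large positive multiple of its own LLR. On the event above, a token then passes through a check unchanged.

Start a token at $a$ and let it circulate on $P$. At the designated passage through $a\to q^*\to z$, node $a$ can scale it and add any multiple of $x$. Node $b$ can supply any constant $t\ge0$, so that $q^*$ replaces a nonnegative token $y$ by $\min\{y,t\}$.

At the end, route the token along $a\to q^*\to b$, where it can be compared with any constant. Delay the start so that it arrives at step $2T$. All other outputs are $o_j=\lambda_j$.

**One cycle.** For $\sigma\in\{-1,1\}$ and sufficiently small $\eta>0$, we can perform
$$y\longmapsto\sigma\big(\min\{\eta\sigma y+x,t\}-x\big)=\sigma\min\{\eta\sigma y,t-x\}.$$
The subtraction and the final multiplication take place at the next visit to $a$. This operation preserves the sign of $y$ for $x<t$ and sets it to $-\sigma$ for $x>t$.

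Start with $y=\pm x$, and take $t=1/K,\dots,(K-1)/K$, where $K=\lfloor cT\rfloor$. This realizes every sign pattern on the $K$ equal pieces of $[0,1]$, for $x\ge1/100$. By (GV), Lemma 4 applies with $\Lambda\ge cT$.

**Two or more cycles.** Let $K=k=\lfloor cT\rfloor$ and $M=\lfloor2^{k-1}/K^2\rfloor$. For $\theta\in\{1,\dots,M\}^K$, let $F$ be continuous, with $F(0)=0$ and slope
$$s_r=2^{1-k}K\big((K-r)M+\theta_r\big)$$
on piece $r$. The slopes decrease and lie in $(0,1]$. Hence $F(x)=\min_r(s_rx+t_r)$, with $t_1=0$ and all $t_r\ge0$.

Starting from $y_1=0$, successive passages compute
$$y_r=\min\{y_{r-1}+(s_{r-1}-s_r)x,\ t_r\}.$$
One more passage gives $F(x)=y_K+s_Kx$.

Next, send copies of the token along $P$ and $P'$. For a merge at a check, let $a$ send $2y$ and let $b$ send $2-2y$. For a merge at a variable, let $a$ send $2y$, let $b$ send $1$, and let $z$ compute $2\min\{2y,1\}-2y$. In both cases the result is $1-\psi(y)$.

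Since $\psi(1-y)=\psi(y)$, repeating this $k$ times gives $1-\psi^k(F(x))$, which we compare with $1/2$. The whole computation takes at most $4\ell(K+k+2)\le2T$ steps.

Choose the words $\theta$ by (GV). By Lemma 5, any two decoders disagree at bit $b$ on a subset of $[1/100,1]$ of measure at least $1/20$. Lemma 4 now applies with $\Lambda=(K/8)\log M\ge cT^2$. ∎

## Appendix F. Proof of Corollary 1

A nonzero linear code of length $n'$ and dimension $k'$ with a cycle-free Tanner graph has minimum distance at most $2n'/k'$ [16].

Deleting at most $\mu$ variable nodes destroys all cycles of $\mathcal G$. The corresponding shortened code has dimension at least $\kappa n-\mu$. If it is nonzero, its minimum distance is at least $4/\kappa$, so its dimension is at most $\kappa n/2$. In either case, $\mu\ge\kappa n/2$.

For large $n$, the core therefore has average degree $\bar d\ge2+c$. A graph of minimum degree at least two and average degree $\bar d$ has at least $(\bar d-1)^L$ walks of length $L$ [17]. If $\ell\ge16$, Lemma 1 with $L=\lfloor\ell/8\rfloor$ gives
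$$(1+c)^L\le12|\mathcal E|^2.$$
Thus $g\le\ell\le C\log n$. The hypothesis of Theorem 1(b) holds, and $D\ge cnT^2/\log^2n$. ∎
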